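\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\bC}{\mathbb C}
\newcommand{\bT}{\mathbb T}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\tht}{\theta}
\newcommand{\dM}{|\partial M|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\noindent{\Large\bf From uniform convergence to the isoperimetric ratio: banded Toeplitz matrices on arbitrary finite sets}

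\vspace{6mm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize\noindent{\bf Abstract}
We consider multilevel Toeplitz matrices that are generated by a Hermitian matrix trigonometric polynomial and indexed by an arbitrary finite set $M\subset\bZ^k$. We prove that, at each fixed point of the real line, the eigenvalue counting function differs from the Szeg\H{o} term by at most a constant times the size $\dM$ of the boundary. No logarithm occurs, and the symbol may be degenerate. For scalar symbols whose critical set has codimension at least two, the constant is independent of the point. If, in addition, $k=2$ or the global extrema are nondegenerate, then the quantile function approximates all eigenvalues with an error $O(\dM/|M|)$. This order is exact for every $M$ when the frequencies of the symbol generate $\bZ^k$.\par}

\section{Introduction and main results}\label{sec:intro}

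Szeg\H{o}'s distribution theorem \cite{Szego} concerns Toeplitz matrices indexed by a long interval. The interval may be replaced by a box in $\bZ^k$ \cite{Tyrt} and even, as Simonenko \cite{Sim} showed, by any finite set whose boundary is small compared with its volume. Bogoya, B\"ottcher, and Maximenko \cite{BBM}, continuing \cite{BBGM}, deduced that the ordered eigenvalues then approach the quantile function of the symbol uniformly. Their argument gives no rate. We determine the rate for a generic class of banded matrices, by means of an estimate for the counting function that holds for all banded matrices.

Let $k\ge2$, let $\bT^k=(\bR/2\pi\bZ)^k$, and let $\mu$ be the normalized Lebesgue measure on $\bT^k$. For a function $a$ on $\bT^k$ whose values are Hermitian $m\times m$ matrices and for a finite set $M\subset\bZ^k$, put
\[
a_x=\int a(\tht)e^{-ix\cdot\tht}\,d\mu(\tht),\qquad T_M(a)=(a_{x-y})_{x,y\in M}.
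\]
We write $\nu(H)$ for the number of negative eigenvalues of a Hermitian matrix or form $H$, and we define
\[
N_M(\la)=\nu(T_M(a)-\la),\qquad F(\la)=\int\nu(a(\tht)-\la)\,d\mu(\tht).
\]
The \emph{boundary} $\partial M$ is the set of nearest neighbor edges joining $M$ to its complement. The first main result reads as follows.

\begin{theorem}\label{thm:count}
Let $a$ be a Hermitian matrix trigonometric polynomial on $\bT^k$. For every $\la\in\bR$ there is a constant $C(a,\la)$ such that
\begin{equation}\label{eq:main}
\bigl|N_M(\la)-|M|F(\la)\bigr|\le C(a,\la)\,\dM
\end{equation}
for all finite sets $M\subset\bZ^k$. Moreover, there is a finite subset of $\bR$ outside each neighborhood of which $C(a,\la)$ can be taken bounded.
\end{theorem}

Critical values, crossing eigenvalue branches, and constant branches are all admitted in \eqref{eq:main}. In the scalar case, a mild condition removes the exceptional set.

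\begin{theorem}\label{thm:uniform}
Let $a$ be a real trigonometric polynomial whose critical set $\{\nabla a=0\}$ has dimension at most $k-2$. Then \eqref{eq:main} holds with a constant independent of $\la$.
\end{theorem}

We now pass to individual eigenvalues. For real $a$, let $Q\colon[0,1]\to[\min a,\max a]$ be the quantile function, which for nonconstant $a$ is the inverse of $F$. For nonempty $M$, let $\la_1\le\dots\le\la_{|M|}$ be the eigenvalues of $T_M(a)$, and put
\[
\eps_M(a)=\max_{1\le j\le|M|}\ \sup_{\frac{j-1}{|M|}\le u\le\frac{j}{|M|}}|\la_j-Q(u)|.
\]
The result of \cite{BBM} quoted above says that $\eps_M(a)\to0$ as $\dM/|M|\to0$.

\begin{theorem}\label{thm:quantile}
Let $a$ be as in Theorem~\ref{thm:uniform}. If $k\ge3$, suppose also that the Hessian of $a$ is invertible at all points of global minimum and global maximum. Then there is a constant $C$ such that
\[
\eps_M(a)\le C\,\frac{\dM}{|M|}
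\]
for all nonempty finite sets $M\subset\bZ^k$. If the set $\{x\colon a_x\ne0\}$ generates the group $\bZ^k$, then also $\eps_M(a)\ge c\,\dM/|M|$ for all these $M$, with a constant $c>0$.
\end{theorem}

Under these hypotheses, the order of the uniform error therefore depends on $M$ through its isoperimetric ratio alone.

For boxes, \eqref{eq:main} is the classical comparison with a circulant. A general set has no circulant attached to it. Convergence of $N_M(\la)/|M|$ at every $\la$ is known even for amenable groups \cite{DLMSY}, and L\"uck and Schick \cite{LS} proved a corresponding theorem for signatures. Lenz, M\"uller, and Veseli\'c \cite{LMV} obtained an error estimate, uniform in $\la$, by tiling $M$ with equal cubes. For dilates of a regular domain it gives $O(\sqrt{|M|\,\dM})$. The dyadic tiling of Courant \cite{Courant} improves this to $O(\dM\log(2+|M|/\dM))$, with one contribution from each generation of cubes. The point of Theorem~\ref{thm:count} is that this logarithm can be removed for every set and every banded matrix. The same obstacle is familiar for the Laplacian on rough domains. There, Frank and Larson \cite{FL} overcame it for Riesz means of positive order on Lipschitz domains; see \cite{Baur,TW} for recent work on the counting function in simply connected planar domains. We use none of these results.

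The paper is organized as follows. Section~\ref{sec:regular} treats symbols with a smooth zero set. We move that set in finitely many local steps and compute the effect of each step from a block triangular matrix. Section~\ref{sec:singular} deals with singular zero sets, Section~\ref{sec:proofs} contains the proofs of the three theorems, and Section~\ref{sec:appl} gives applications. Several ingredients have a history. The trace estimate in Proposition~\ref{prop:trace} is due to Laptev and Safarov \cite{LapSaf}. Triangular operators with an imaginary part of small rank are the subject of \cite{GK}. Our rotations resemble Berg's gradual exchange \cite{BD}, and the decomposition of sets in Proposition~\ref{prop:all} is an elementary relative of Young's decomposition of cycles \cite{Young}.

\section{Symbols with a smooth zero set}\label{sec:regular}

We identify $\ell^2(M)$ with the span $\cP_M$ of the functions $e^{ix\cdot\tht}$, $x\in M$, so that $T_M(f)$ is the matrix of the form $\langle fu,u\rangle$ on $\cP_M$. A \emph{potential} is a function $v\colon M\to[0,\infty)$, regarded as a diagonal matrix, and $\|v\|_1$ is its sum. For $x\in\bZ^k$ we put $|x|=\sum|x_j|$. Joining $0$ to $x$ by unit steps shows that
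\begin{equation}\label{eq:shift}
|M\setminus(M+x)|\le|x|\,\dM.
\end{equation}

The index $\nu$ does not increase if a form is increased or is pulled back by a linear map. It changes by at most $n$ under a perturbation of rank $n$ or a restriction to a subspace of codimension $n$. If $B$ is a bounded self-adjoint operator, $\Pi$ is an orthogonal projection, and $\Pi^\perp=I-\Pi$, then substituting $\Pi\Phi=\Phi-\Pi^\perp\Phi$ gives
\begin{equation}\label{eq:trunc}
\langle B\Pi\Phi,\Pi\Phi\rangle\le\langle B\Phi,\Phi\rangle+\|\Pi^\perp B\Phi\|^2+(1+\|B\|)\|\Pi^\perp\Phi\|^2.
\end{equation}
Finally, let $\Rot(\psi)$ be the rotation of $\bR^2$ through the angle $\pi\psi/2$. If $f^-,f^+,\psi$ are real functions and $\psi=1$ wherever $f^-\ne f^+$, then
\begin{equation}\label{eq:rot}
\Rot(\psi)^\top\diag(f^-,f^+)\Rot(\psi)=\diag(f^+,f^-).
\end{equation}

\begin{proposition}\label{prop:trace}
For real $f\in C^\infty(\bT^k)$, $h\in C^2(\bR)$, and every potential $v$,
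\[
\Bigl|\tr h(T_M(f)+v)-|M|\int h\circ f\,d\mu\Bigr|\le\frac{\|h''\|_\infty}2\,\dM\sum_x|x|\,|f_x|^2+\|h'\|_\infty\|v\|_1.
\]
\end{proposition}

\begin{proof}
Adding $v$ increases each eigenvalue, and the increments sum to $\|v\|_1$. So let $v=0$, and let $u_j$ be orthonormal eigenvectors with eigenvalues $\tau_j$. By Taylor's formula,
\[
\Bigl|\int(h\circ f)|u_j|^2d\mu-h(\tau_j)\Bigr|\le\frac{\|h''\|_\infty}2\int(f-\tau_j)^2|u_j|^2d\mu.
\]
It remains to sum over $j$, using $\sum|u_j|^2=|M|$, inequality \eqref{eq:shift}, and
\begin{equation}\label{eq:second}
|M|\int f^2d\mu-\tr T_M(f)^2=\sum_x|f_x|^2\,|M\setminus(M+x)|.\qedhere
\end{equation}
\end{proof}

Write $\tht=(\tht_1,\tht')$ and $x=(x_1,x')$. With a real $\gamma\in C^\infty(\bT^{k-1})$ we associate the smooth \emph{model symbol}
\begin{equation}\label{eq:model}
g(\tht)=|1-e^{i\tht_1}|^2\bigl(\gamma(\tht')-\cot(\tht_1/2)\bigr)=2\gamma(\tht')(1-\cos\tht_1)-2\sin\tht_1.
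\end{equation}
Let $M^\circ=\{x\in M\colon(x_1+1,x')\in M\}$. For a potential $v$, consider on $\cP_{M^\circ}$ the form
\[
q_{g,v}(u)=\langle gu,u\rangle+\langle vw,w\rangle,\qquad w=(1-e^{i\tht_1})u\in\cP_M.
\]

\begin{proposition}\label{prop:model}
With $C$ depending only on $k$ and on a bound for $\|\gamma\|_{C^1}$,
\begin{gather*}
\bigl|\nu(q_{g,v})-|M|\mu\{g<0\}\bigr|\le C(\dM+\|v\|_1),\\
\bigl|\nu(T_M(g))-|M|\mu\{g<0\}\bigr|\le C\dM.
\end{gather*}
\end{proposition}

\begin{proof}
The second estimate follows from the first, because $|M\setminus M^\circ|\le\dM$. Define matrices $X,K$ on $\ell^2(M)$ by
\[
X_{xy}=i\operatorname{sgn}(x_1-y_1),\quad K_{xy}=1\qquad\text{if }x'=y',
\]
with zero entries otherwise. Taking second differences of $\operatorname{sgn}$, we find that $\langle Xw,w\rangle=\langle-2\sin\tht_1\,u,u\rangle$. Hence $q_{g,v}(u)=\langle Hw,w\rangle$ with $H=X+T_M(\gamma)+v$. Since $u\mapsto w$ is injective, $|\nu(q_{g,v})-\nu(H)|\le\dM$.

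The matrix $K$ is positive semidefinite. Its rank is the number of lines $x'=\mathrm{const}$ that meet $M$, which is at most $\dM$. Group the points of $M$ according to $x_1$. Then $T_M(\gamma)+v$ is block diagonal, while $X+iK$ is block lower triangular with diagonal blocks $iI$. Thus the eigenvalues of $H+iK$ are $\tau_j+i$, where the $\tau_j$ are the eigenvalues of $T_M(\gamma)+v$. We claim that, with arguments in $[0,\pi]$,
\begin{equation}\label{eq:arg}
\Bigl|\sum_j\arg(\tau_j+i)-\pi\nu(H)\Bigr|\le\frac\pi2\rank K.
\end{equation}
Adding to $v$ a small positive constant, which afterwards tends to zero, we may assume that $H$ is invertible. For $t\ge0$ we have
\[
\det(H+itK)=\det H\prod_l(1+it\kappa_l),
\]
where the $\kappa_l$ are the nonzero eigenvalues of $K^{1/2}H^{-1}K^{1/2}$. They are real, and their number is at most $\rank K$. So the eigenvalues of $H+itK$ are nonzero, and they lie in the closed upper half-plane. The sum of their arguments is continuous in $t$, equals $\pi\nu(H)$ at $t=0$, and therefore equals $\pi\nu(H)+\sum_l\arctan(t\kappa_l)$. This proves \eqref{eq:arg}.

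Now apply Proposition~\ref{prop:trace} with $h(\tau)=\pi^{-1}\arg(\tau+i)$, and note that $\int h\circ\gamma\,d\mu=\mu\{\cot(\tht_1/2)>\gamma\}=\mu\{g<0\}$.
\end{proof}

We call a family $\cF$ of smooth real functions on $\bT^k$, or on a fixed closed cube, \emph{regular} if it is bounded in every $C^n$ norm and $|f|+|\nabla f|$ has a positive lower bound common to all $f\in\cF$.

\begin{proposition}\label{prop:regular}
Let $\cF$ be a regular family on $\bT^k$. There is a constant $C$ such that, for all $f\in\cF$, all finite $M$, and all potentials $v$,
\begin{align*}
\nu(T_M(f)+v)&\ge|M|\mu\{f<0\}-C\Bigl(\dM+\sum_{x\in M}\min(1,v(x))\Bigr),\\
\nu(T_M(f))&\le|M|\mu\{f<0\}+C\dM.
\end{align*}
\end{proposition}

\begin{proof}
The second inequality follows from the first for $-f$. Replacing $v$ by $\min(1,v)$ is a perturbation of rank $|\{v>1\}|$. It therefore suffices to prove the first inequality with $\|v\|_1$ in place of the sum. All constants below depend only on $\cF$, and distances on the torus are taken in the maximum norm.

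\smallskip
First step. Choose $\delta_1\in(0,1)$ and $c>0$ such that, whenever $f\in\cF$ has a zero within distance $\delta_1$ of a point $p$, one of its partial derivatives has modulus at least $c$ throughout $\{|\tht-p|\le\delta_1\}$. Take $\delta>0$ sufficiently small in comparison with $\delta_1$, and a smooth partition of unity $\chi_1,\dots,\chi_n$ in which each $\chi_l$ is supported within distance $\delta$ of a point $p_l$. For a sufficiently small $t_0>0$ and $0\le t\le t_0$, we pass from $f$ to $f+t$ through the functions $f+t(\chi_1+\dots+\chi_l)$.

Let $f^-$ and $f^+=f^-+t\chi_l$ be two consecutive ones. We shall construct model symbols $g^\pm$ and an invertible real $2\times2$ matrix function $G$ such that
\begin{equation}\label{eq:exchange}
G^\top\diag(f^-,g^+)G=\diag(f^+,g^-),\qquad G\tbinom01=\tbinom01\ \text{ for }\tht_1=0,
\end{equation}
and such that $\gamma^\pm$ and $G$ are uniformly bounded in every $C^n$ norm. We are free to permute, reflect, and translate the coordinates $\tht_j$. The first two operations act on $M$ by lattice symmetries, and the third conjugates Toeplitz matrices by a diagonal unitary matrix, which commutes with potentials.

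Suppose $f$ has no zero within distance $2\delta$ of $p_l$. By regularity, $|f|$ is then bounded below on $\supp\chi_l$, so that $f^+/f^-$ extends to a smooth positive function. Take $\gamma^\pm=0$ and $G=\diag((f^+/f^-)^{1/2},1)$.

Otherwise we may assume that $p_l=(\pi,0)$ and $\partial_1f\ge c$ for $|\tht-p_l|\le\delta_1$. If $\delta$ and $t_0$ are small enough, then for $|\tht'|\le4\delta$ the function $f^\pm(\cdot,\tht')$ has exactly one zero $\varphi^\pm(\tht')$ in $|\tht_1-\pi|\le\delta_1$. This zero is simple, depends smoothly on $\tht'$, and satisfies $|\varphi^\pm-\pi|\le\delta_1/4$. Also $\varphi^+=\varphi^-$ for $|\tht'|\ge\delta$. Put $\gamma^\pm=\zeta\cot(\varphi^\pm/2)$, where $\zeta(\tht')$ is a smooth cutoff that equals $1$ for $|\tht'|\le3\delta$ and is supported in $|\tht'|<4\delta$. Let
\[
U=\{|\tht_1-\pi|<\delta_1/2,\ |\tht'|<2\delta\},\qquad V=\{|\tht_1-\pi|<\delta_1,\ |\tht'|<3\delta\}.
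\]
On $V$, the functions $f^\pm$ and $g^\pm$ increase through the same simple zeros, so $f^\pm/g^\pm$ is smooth and positive. Outside $U$ we have $f^+=f^-$, and
\[
\frac{g^-}{g^+}=\frac{\gamma^-\sin(\tht_1/2)-\cos(\tht_1/2)}{\gamma^+\sin(\tht_1/2)-\cos(\tht_1/2)}
\]
is smooth and positive and equals $1$ for $\tht_1=0$. All these quotients are uniformly bounded below. Take a smooth $\psi$ supported in $V$ with $\psi=1$ on $U$, and define
\[
G=\begin{cases}
\diag(1,(f^+/g^+)^{1/2})\,\Rot(\psi)\,\diag(1,(g^-/f^-)^{1/2})&\text{on }V,\\
\diag(1,(g^-/g^+)^{1/2})&\text{off }\supp\psi.
\end{cases}
\]
The two formulas agree where both apply, and \eqref{eq:exchange} follows from \eqref{eq:rot}.

\smallskip
Second step. For $u^0\in\cP_M$ and $u\in\cP_{M^\circ}$ put $w=(1-e^{i\tht_1})u$, $\Phi=G(u^0,u)^\top$, and $B=\diag(f^-,g^+)$. By the second part of \eqref{eq:exchange}, and since $g^+$ vanishes for $\tht_1=0$,
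\[
\Phi=(0,u)^\top+G_1(u^0,w)^\top,\qquad B\Phi=G_2(u^0,w)^\top
\]
with smooth matrix functions $G_1,G_2$. Their Fourier coefficients are uniformly $O((1+|x|)^{-k-2})$. Let $\Pi$ be the projection onto $\cP_M\oplus\cP_M$. Using \eqref{eq:trunc} and estimating each Fourier coefficient by the Cauchy--Schwarz inequality, we get
\[
\langle(B+\diag(v,0))\Pi\Phi,\Pi\Phi\rangle\le\langle(T_M(f^+)+v')u^0,u^0\rangle+q_{g^-,v'}(u),
\]
where
\[
v'(x)=C\sum_{y\in M}\frac{v(y)}{(1+|x-y|)^{k+2}}+C\sum_{y\notin M}\frac1{(1+|x-y|)^{k+2}},\qquad x\in M.
\]
The potential $v'$ is independent of $t$, and $\|v'\|_1\le C(\|v\|_1+\dM)$ by \eqref{eq:shift}. Consequently,
\[
\nu(T_M(f^-)+v)+\nu(T_M(g^+))\ge\nu(T_M(f^+)+v')+\nu(q_{g^-,v'}).
\]
By \eqref{eq:exchange}, $\mu\{g^-<0\}-\mu\{g^+<0\}=\mu\{f^-<0\}-\mu\{f^+<0\}$. We apply Proposition~\ref{prop:model} and iterate over $l=1,\dots,n$. This gives a potential $v^*$, independent of $t$, with $\|v^*\|_1\le C(\dM+\|v\|_1)$ and
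\begin{multline*}
\nu(T_M(f)+v)-|M|\mu\{f<0\}\\
\ge\nu(T_M(f)+v^*+t)-|M|\mu\{f+t<0\}-C(\dM+\|v\|_1).
\end{multline*}

\smallskip
Third step. Integrate the last inequality against a smooth probability density $\kappa$ supported in $(0,t_0)$. The first two terms on the right become $\tr h(T_M(f)+v^*)-|M|\int h\circ f\,d\mu$ with the smooth function $h(\tau)=\int_{t<-\tau}\kappa(t)\,dt$. Proposition~\ref{prop:trace} finishes the proof.
\end{proof}

\section{Symbols with a singular zero set}\label{sec:singular}

Let $\cC(D,H)$ be the class of real trigonometric polynomials $b$, of degree at most $D$ in each variable and with $\|b\|_\infty\le H$, that have the following property. For each $j=1,\dots,k$ there is a trigonometric polynomial $\rho_j$ of degree at most $D$, independent of $\tht_j$, such that
\begin{equation}\label{eq:class}
\|\rho_j\|_\infty=1,\qquad|\rho_j|^2\le HW,\qquad\text{where }W=b^2+|\nabla b|^2.
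\end{equation}
In this section $b\in\cC(D,H)$, and the constants are uniform over this class. We put
\[
\xi(M)=\nu(T_M(b))-|M|\mu\{b<0\}.
\]

We need two standard inequalities for nonzero trigonometric polynomials $f$ of bounded degree. Markov's inequality says that $\sup_J|\partial^\alpha f|\le C_\alpha s^{-|\alpha|}\sup_J|f|$ on cubes $J$ of side $s\le1$. The Remez inequality says that $\mu\{|f|\le t\|f\|_\infty\}\le Ct^\kappa$ for some $\kappa>0$; see \cite{BG}. Both reduce to their versions for algebraic polynomials by the tangent half-angle substitution.

A \emph{dyadic cube} $J$ is a cell of the standard partition of $\bT^k$ into cubes of side $s_J=\pi/(2L_J)$, where $L_J\ge32$ is a power of $2$. The concentric cube $4J$ thus has side $2\pi/L_J$.

\begin{proposition}\label{prop:cubes}
There are constants $p>1$ and $\beta>0$, a family $\cJ$ of nonoverlapping dyadic cubes covering almost all of $\bT^k$, and numbers $\si_J>0$ with the following properties.

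{\rm(a)} If $I,J\in\cJ$ and $4I$ meets $4J$, then $L_I\le2L_J$ and $\si_I\le C\si_J$.

{\rm(b)} On $4J$ we have $|\partial^\alpha b|\le C_\alpha\si_JL_J^{|\alpha|}$ and $|b|+|\nabla b|/L_J\ge c\si_J$.

{\rm(c)} $cL_J^{-\beta}\le\si_J\le C$.

{\rm(d)} For each $L$, at most $CL^{k-p}$ cubes $J\in\cJ$ have $L_J=L$.
\end{proposition}

\begin{proof}
Call a dyadic cube $J$ \emph{good} if $\max_{20J}W\le2\min_{20J}W$, and let $\cJ$ consist of the maximal good cubes. They cover $\{W>0\}$. If $4I$ meets $4J$ and $s_I\le s_J/4$, then the parent $I'$ of $I$ satisfies $20I'\subset20J$, so that $I$ is not maximal. Hence $L_I\le2L_J$ in (a).

Put $\omega_J=\max_{20J}W^{1/2}$ and $\si_J=|b(\tht_J)|+s_J\omega_J$, where $\tht_J$ is the center of $J$. On $20J$ we have
\[
|\nabla b|\le\omega_J,\qquad|b-b(\tht_J)|\le Cs_J\omega_J,\qquad|b|+s_J|\nabla b|\ge s_J\omega_J/\sqrt2.
\]
Thus $\si_J$ is comparable to $|b|+s_J|\nabla b|$ at every point of $20J$. Together with Markov's inequality, this gives (a) and (b). By \eqref{eq:class} and the Remez inequality, $\omega_J\ge c\max_J|\rho_1|\ge cs_J^{k/\kappa}$, which gives (c).

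To prove (d), fix a circle parallel to the $j$th axis, and put $\eta=|\rho_j|^2/H$ on it. There $\eta\le W\le C$ and $|\partial_j\log W|\le C/\eta$. Since $W$ has a bounded number of intervals of monotonicity on the circle,
\[
\int|\partial_j\log W|^p\,d\tht_j\le C\eta^{1-p}\log(2+1/\eta).
\]
If $p-1$ is small, the right-hand side is integrable over the other variables, again by the Remez inequality. So $\int|\nabla\log W|^pd\mu\le C$.

If $J$ is not good, then $|\nabla W|\ge cs_J^{-1}\max_{20J}W$ at some point of $20J$. By Markov's inequality, this persists, with a smaller $c$, on a fixed proportion of $20J$. Hence $\int_{20J}|\nabla\log W|^pd\mu\ge cs_J^{k-p}$. The cubes $20J$ of one size have bounded overlap, so at most $Cs^{p-k}$ cubes of side $s$ are not good. Apart from the first generation, every member of $\cJ$ is the child of such a cube.
\end{proof}

Let $Y(M)$ be the set of endpoints of the edges in $\partial M$. For $R\ge1$, we say that $M$ is \emph{$(R,\Lambda)$-tame} if $M$ lies in a cube of side $2R$ and, for every $\ell\in[1,R]$, the set $Y(M)$ can be covered by at most $\Lambda(R/\ell)^{k-1}$ cubes of side $\ell$.

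\begin{proposition}\label{prop:tame}
If $M$ is $(R,\Lambda)$-tame, then $|\xi(M)|\le C_\Lambda R^{k-1}$.
\end{proposition}

\begin{proof}
Since $-b\in\cC(D,H)$ and $\mu\{b=0\}=0$, it is enough to bound $\xi(M)$ from below. We keep only the finitely many $J\in\cJ$ with $L_J\le R$. By (d), the discarded cubes have total measure at most $CR^{-p}$.

\smallskip
First step. We begin with a consequence of Sard's theorem. Let $\cF$ be a family bounded in every $C^n$ norm, on the torus or on a cube, and let $\chi\ge0$ be smooth, with support in the interior in the case of a cube. Suppose that $|f|+|\nabla f|\ge c>0$ on $\{\chi=0\}$ for all $f\in\cF$. Then, given $K$, one can choose $t_f\in[K,K+1]$ so that the functions $f+t_f\chi$ form a regular family.

Indeed, let $f$ belong to the closure of $\cF$, which is compact in $C^\infty$, and let $t\in[K,K+1]$ be a regular value of $-f/\chi$ on $\{\chi>0\}$. Since $\nabla\chi=0$ where $\chi=0$, the function $f+t\chi$ has no degenerate zero. The same $t$ works, with a uniform lower bound, in a neighborhood of $f$, and finitely many such neighborhoods cover $\cF$.

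By (a), the cubes can be divided into a bounded number $n_0$ of classes so that the cubes $4J$ within a class are disjoint. Let $\chi_J,\psi_J,\zeta_J$ be rescaled copies of fixed smooth functions with values in $[0,1]$. They equal $1$ on $J$, $\frac32J$, $3J$ and are supported in the interiors of $\frac32J$, $2J$, $4J$, respectively. Starting from $b^0=b$, define
\[
b^l=b^{l-1}+\sum_{J\text{ in class }l}t_J\si_J\chi_J\qquad(1\le l\le n_0),
\]
and, for $J$ in class $l$, define on $4J$
\[
f_J^-=\zeta_Jb^{l-1}+t_J'\si_J(1-\zeta_J),\qquad f_J^+=f_J^-+t_J\si_J\chi_J.
\]
Here $t_J,t_J'\in[K,K+1]$, where $K$ is such that $|b|\le K\si_J$ on $J$. We choose them by the preceding observation, after rescaling $4J$ to side $2\pi$ and dividing by $\si_J$. First, by induction on $l$ and by (a), the $t_J$ can be chosen so that each $b^l$ satisfies (b), with new constants. Second, the $t_J'$ can be chosen so that the functions $f^-_J(\tht/L_J)/\si_J$, extended periodically, form a regular family on $\bT^k$. Since $f_J^+=b^l$ on $3J$ and $f_J^+=f_J^-$ outside $\frac32J$, all the functions
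\[
\tilde f_J^\pm(\tht)=f_J^\pm(\tht/L_J)/\si_J
\]
belong to one regular family, independent of $b$ and $R$. Note also that $b^{n_0}\ge0$ on every retained cube.

Regard an element of $L^2(\bT^k)\oplus\bigoplus_JL^2(4J)$ as a vector function that has, at the point $\tht$, one coordinate labeled $0$ and one for each $J$ with $\tht\in4J$. Let $G_J$ act as $\Rot(\psi_J)$ on the coordinates $(0,J)$. For $J$ in class $l$, formula \eqref{eq:rot} shows that $G_J$ transforms $\diag(b^{l-1},f_J^+)$ into $\diag(b^l,f_J^-)$ on $4J$. The product $G$ of all $G_J$, ordered by class, therefore satisfies
\begin{equation}\label{eq:bigexchange}
G^\top BG=\diag(b^{n_0},(f_J^-)_J),\qquad B=\diag(b,(f_J^+)_J).
\end{equation}
Counting negative eigenvalues pointwise gives
\begin{equation}\label{eq:volumes}
\sum_J\bigl(\mu\{f_J^-<0\}-\mu\{f_J^+<0\}\bigr)=\mu\{b<0\}-\mu\{b^{n_0}<0\}\ge\mu\{b<0\}-CR^{-p},
\end{equation}
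where the sets on the left are taken in $4J$. By (a), column $J$ of the difference between $G$ and the identity has a bounded number of nonzero entries. They are supported in $2J$, their derivatives of order $\alpha$ are $O(L_J^{|\alpha|})$, and the entry in a row $I\ne0$ is also supported in $2I$.

\smallskip
Second step. With $L=L_J$, the functions $L^{k/2}e^{ix\cdot\tht}$, $x\in L\bZ^k$, form an orthonormal basis of $L^2(4J,\mu)$. Let $\cH_J$ be the span of those with $x\in M$, and put $M_J=\{y\colon Ly\in M\}$. On $\cH_J$, the form $\langle f_J^\pm u,u\rangle$ has the matrix $\si_JT_{M_J}(\tilde f_J^\pm)$.

Let $u\in\cH_J$ have coefficients $u_x$, and let $\phi$ satisfy $|\partial^\alpha\phi|\le C_\alpha L^{|\alpha|}$. Suppose that $\phi$ is supported in $2J$ and regard $\phi u$ as an element of $L^2(\bT^k)$, or that $\phi$ is supported in $2I\cap2J$ and regard $\phi u$ as an element of $L^2(4I)$. Put $L'=1$ or $L'=L_I$, respectively. The coefficient of $\phi u$ at $y\in L'\bZ^k$ is $(LL')^{k/2}\sum_x\phi_{y-x}u_x$, and $|\phi_z|\le C_nL^{-k}(1+|z|/L)^{-n}$. Hence, for every $n>k$,
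\begin{equation}\label{eq:leak}
|(\phi u)_y|^2\le C_n(L'/L)^k\sum_{x\in M\cap L\bZ^k}(1+|x-y|/L)^{-n}|u_x|^2.
\end{equation}
The same holds, with $I=J$, for a smooth periodic multiplier on $4J$ with these derivative bounds, such as $f_J^-$.

For $u^J\in\cH_J$ put $\Phi=G(0,(u^J)_J)$, and let $\Pi$ be the projection onto $\cP_M\oplus\bigoplus\cH_J$. Write $\Phi=\sum\Phi^J$, where $\Phi^J$ is the contribution of $u^J$. By \eqref{eq:bigexchange}, $B\Phi^J$ is obtained from $\Phi^J$ by replacing $u^J$ with $f_J^-u^J$. Let $d(x)$ be the distance from $x$ to $\bZ^k\setminus M$. Summing \eqref{eq:leak} over $y\notin M$, we find that for every $n$
\[
\|\Pi^\perp\Phi^J\|^2+\|\Pi^\perp B\Phi^J\|^2\le C_n\sum_x(1+d(x)/L_J)^{-n}|u^J_x|^2.
\]
Since $\sum_JL_J^{-k}\le4^k$, any vectors $E^J$ satisfy $\|\sum E^J\|^2\le4^k\sum L_J^k\|E^J\|^2$. So \eqref{eq:trunc}, \eqref{eq:bigexchange}, and (c) yield
\[
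\langle B\Pi\Phi,\Pi\Phi\rangle\le\sum_J\si_J\langle(T_{M_J}(\tilde f_J^-)+v_J)u^J,u^J\rangle,
\]
where $v_J(y)=C_nL_J^{k+\beta}(1+d(L_Jy)/L_J)^{-n}$. It follows that
\begin{equation}\label{eq:indices}
\nu(T_M(b))\ge\sum_J\Bigl(\nu(T_{M_J}(\tilde f_J^-)+v_J)-\nu(T_{M_J}(\tilde f_J^+))\Bigr).
\end{equation}

\smallskip
Third step. Fix $n\ge2$ so large that $\eps=(k+\beta)/n\le(p-1)/2$. For $L=L_J\le R$ and $\ell\ge L$, tameness implies
\[
|\{x\in M\cap L\bZ^k\colon d(x)\le\ell\}|\le C\ell L^{-k}R^{k-1}.
\]
For $\ell>R$ this is just the bound for $|M_J|$. Taking $\ell=L$, and then summing over $\ell=2^jL^{1+\eps}$, $j\ge0$, we get
\[
|\partial M_J|+\sum\min(1,v_J)\le CL^{1-k+\eps}R^{k-1}.
\]
A lattice cube of side $L$ that misses $Y(M)$ lies entirely inside or outside $M$. Hence $\bigl|L^k|M_J|-|M|\bigr|\le CLR^{k-1}$. Moreover, $\mu\{\tilde f_J^\pm<0\}=L^k\mu\{f_J^\pm<0\}\le1$. By Proposition~\ref{prop:regular}, the $J$th term in \eqref{eq:indices} is therefore at least
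\[
|M|\bigl(\mu\{f_J^-<0\}-\mu\{f_J^+<0\}\bigr)-CL_J^{1-k+\eps}R^{k-1}.
\]
Using \eqref{eq:volumes} and (d), we arrive at
\[
\xi(M)\ge-C|M|R^{-p}-CR^{k-1}\sum_{L\text{ dyadic}}L^{1-p+\eps}\ge-CR^{k-1}.\qedhere
\]
\end{proof}

The next result removes the tameness assumption.

\begin{proposition}\label{prop:all}
For every finite $M\subset\bZ^k$ we have $|\xi(M)|\le C\dM$.
\end{proposition}

\begin{proof}
Given a nonempty $M$, we find a finite set $M'$ and an $R\ge1$ such that
\begin{equation}\label{eq:descent}
|\partial M'|\le\dM-cR^{k-1},\qquad|\xi(M)-\xi(M')|\le CR^{k-1}.
\end{equation}
Repeating this step leads to the empty set, and summation gives the assertion.

Let $B(y,r)=y+\{-r,\dots,r\}^k$, and let $n(y,r)$ be the number of edges of $\partial M$ with both endpoints in $B(y,r)$. Fix a small $\eta=\eta(k)>0$. Let $R$ be the least of the numbers $1,2,4,\dots$ for which $n(y,R)\le\eta R^{k-1}$ for some $y\in Y(M)$, and fix such a $y$. This $R$ exists because $M$ is finite and $k\ge2$. Since $n(y,R)\ge1$, we have $R\ge8$ if $\eta$ is small. By minimality,
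\begin{equation}\label{eq:dense}
n(z,\ell)>\eta\ell^{k-1}\quad\text{for all }z\in Y(M)\text{ and all dyadic }\ell<R.
\end{equation}

Let $S$ be the smaller of $B(y,R)\cap M$ and $B(y,R)\setminus M$. The edge-isoperimetric inequality in a lattice cube \cite{BL} gives $|S|^{(k-1)/k}\le C_kn(y,R)$, that is, $|S|\le C_k\eta^{k/(k-1)}R^k$. So there is an integer $r\in[R/2,3R/4]$ for which the shell $B(y,r)\setminus B(y,r-1)$ contains at most $C_k\eta^{k/(k-1)}R^{k-1}$ points of $S$. Put $A=S\cap B(y,r)$ and $M'=M\triangle A$.

The set $M'$ has no boundary edges inside $B(y,r)$, and every new boundary edge issues from a point of $S$ in the shell. By \eqref{eq:dense},
\[
|\partial M'|\le\dM-\eta(R/2)^{k-1}+C_k\eta^{k/(k-1)}R^{k-1}.
\]
For small $\eta$, this is the first inequality in \eqref{eq:descent}.

The set $Y(A)$ lies in the union of $Y(M)\cap B(y,r)$ and two shells. For dyadic $\ell\le R/4$, take a maximal family of disjoint cubes $B(z,\ell)$ with $z\in Y(M)\cap B(y,r)$. These cubes lie in $B(y,R)$, so by \eqref{eq:dense} there are at most $(R/\ell)^{k-1}$ of them. The cubes $B(z,2\ell)$ cover $Y(M)\cap B(y,r)$. Thus $A$ is $(R,\Lambda)$-tame with $\Lambda=\Lambda(k)$. Hence $|\partial A|\le CR^{k-1}$ and, by Proposition~\ref{prop:tame}, $|\xi(A)|\le CR^{k-1}$.

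One of the sets $M,M'$ is the disjoint union of the other and $A$. Since $b$ has degree at most $D$, \eqref{eq:shift} shows that the blocks coupling $A$ to the other set have rank at most $C|\partial A|$. Therefore $|\xi(M)-\xi(M')|\le|\xi(A)|+C|\partial A|\le CR^{k-1}$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
First step. Let $B$ and $X$ be $m\times m$ matrix trigonometric polynomials, with $B$ Hermitian and $\det X\not\equiv0$. Let $M^-$ be the set of $x\in M$ such that $x+z\in M$ whenever $X_z\ne0$. Multiplication by $X$ maps $\cP_{M^-}^m$ injectively into $\cP_M^m$. Hence $T_{M^-}(X^*BX)$ represents a restriction, of codimension $m|M\setminus M^-|$, of each of the forms $T_M(B)$ and $T_M(X^*BX)$. By \eqref{eq:shift},
\begin{equation}\label{eq:congruence}
|\nu(T_M(X^*BX))-\nu(T_M(B))|\le C\dM,
\end{equation}
where $C$ depends only on $k$, $m$, and the degree of $X$. Furthermore, $\nu(X^*BX)=\nu(B)$ almost everywhere on $\bT^k$.

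\smallskip
Second step. Fix $\la$. Trigonometric polynomials form the unique factorization domain $\bC[z_1^{\pm1},\dots,z_k^{\pm1}]$, $z_j=e^{i\tht_j}$, on which complex conjugation acts as an involution. Diagonalizing the Hermitian form $a-\la$ over the field of fractions and clearing denominators, we obtain
\[
X^*(a-\la)X=\diag(d_1,\dots,d_m),\qquad\det X\not\equiv0,
\]
with real trigonometric polynomials $d_l$. Those that vanish identically contribute to neither side of \eqref{eq:main}. If the square of an irreducible element $q$ divides $d_l\ne0$, then so does $q\bar q$, whether or not $\bar q$ is an associate of $q$. Repeated division gives $d_l=|q_l|^2b_l$ with $b_l$ real and squarefree.

Fix $j$. In the principal ideal domain of Laurent polynomials in $z_j$ over the field of rational functions of the other variables, $b_l$ is a unit or is squarefree. It is therefore coprime to $\partial b_l/\partial\tht_j$. Clearing denominators in a B\'ezout identity gives trigonometric polynomials $U,V$ with
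\begin{equation}\label{eq:bezout}
Ub_l+V\,\partial b_l/\partial\tht_j=\rho_{lj}\not\equiv0,
\end{equation}
where $\rho_{lj}$ is independent of $\tht_j$. Thus $b_l\in\cC(D,H)$ for suitable $D$ and $H$. Now \eqref{eq:main} follows from Proposition~\ref{prop:all} and from \eqref{eq:congruence}, applied to $X$ and to the $q_l$.

\smallskip
Third step. Repeat the second step in $\bC[z_1^{\pm1},\dots,z_k^{\pm1},\la]$, with $\la$ an indeterminate fixed by the involution. There are only finitely many real $\la$ for which one of $\det X$, $q_l$, $\rho_{lj}$ vanishes identically in $\tht$. On a compact set avoiding these values, the norms $\|\rho_{lj}\|_\infty$ are bounded below, while $U$, $V$, $b_l$, and all degrees are bounded above. So the same $D$ and $H$ serve for all $\la$ in this set. For $|\la|>\|a\|_\infty$, the left-hand side of \eqref{eq:main} is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
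View the torus as a real algebraic subset of $\bR^{2k}$. The projection of the critical set along the $j$th axis is a semialgebraic subset of $\bT^{k-1}$ of dimension at most $k-2$. It therefore lies in the zero set of a nonzero real trigonometric polynomial $\rho$ independent of $\tht_j$. We use the inequality of \L{}ojasiewicz \cite[Section~2.6]{BCR}: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|^n\le C|f|$ for some $n$. It gives $|\rho^n|\le C|\nabla a|$. Hence the functions $a-\la$ with $|\la|\le\|a\|_\infty$ belong to a single class $\cC(D,H)$, and Proposition~\ref{prop:all} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
For $\la\in(\min a,\max a)$, let $\tau(\la)$ be the distance from $\la$ to the nearer endpoint. We claim that
\begin{equation}\label{eq:edge}
\bigl|N_M(\la)-|M|F(\la)\bigr|\le C\tau(\la)^{k/2-1}\dM.
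\end{equation}
This follows from Theorem~\ref{thm:uniform} if $k=2$ or if $\tau(\la)$ is bounded below. Since $F$ is continuous, the estimate passes to one-sided limits in $\la$, and the upper endpoint can be treated by replacing $a$ with $-a$. We may thus assume that $k\ge3$, that $\min a=0$, and that $\la>0$ is small.

\smallskip
First step. There are finitely many minimum points $p_l$. By their nondegeneracy, there is an integer $L$ comparable to $\la^{-1/2}$ such that the cubes $J_l$ with centers $p_l$ and side $\pi/(2L)$ cover $\{a\le2\la\}$, while the $4J_l$ are disjoint. Let $\psi_l$ be a rescaled cutoff with values in $[0,1]$ that equals $1$ on $J_l$ and is supported in $2J_l$. Put
\[
b=a-\la,\qquad f_l=\psi_l^2b+\la(1-\psi_l^2)\quad\text{on }4J_l.
\]
The periodic functions $\tilde f_l(\tht)=f_l(\tht/L)/\la$ form a regular family as $\la$ varies. Indeed, $|\partial^\alpha b|\le C_\alpha\la L^{|\alpha|}$ on $4J_l$, we have $f_l\ge\la$ outside $J_l$, and $|\nabla a|^2\ge ca$ on $J_l$.

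Take $u^l$ in the space $\cH_{J_l}$ from the proof of Proposition~\ref{prop:tame}, put $\Phi=\sum\psi_lu^l$, and let $P$ be the projection onto $\cP_M$. Then
\[
\langle bP\Phi,P\Phi\rangle=\langle b\Phi,\Phi\rangle-\langle P^\perp b\Phi,P^\perp\Phi\rangle-\langle bP^\perp\Phi,P\Phi\rangle.
\]
The first term is at most $\sum\langle f_lu^l,u^l\rangle$. The modulus of the last is at most $C\sum_{y\in Y'}|\Phi_y|^2$, where $Y'$ consists of the $y$ for which exactly one of $y,y+z$ lies in $M$ for some $z$ with $a_z\ne0$. By \eqref{eq:shift}, $|Y'|\le C\dM$. Apply \eqref{eq:leak} with $L'=1$ to the multipliers $\psi_l$ and $b\psi_l/\la$. With $M_L=\{y\colon Ly\in M\}$ we obtain
\[
N_M(\la)\ge\sum_l\nu(T_{M_L}(\tilde f_l)+v),
\]
where the value of $v$ at $x/L$, for $x\in M\cap L\bZ^k$, is
\[
CL^{-k}\sum_{y\notin M}(1+|x-y|/L)^{-k-2}+CL^{2-k}\sum_{y\in Y'}(1+|x-y|/L)^{-k-2}.
\]
Proposition~\ref{prop:regular} gives $N_M(\la)\ge L^k|M_L|F(\la)-C(|\partial M_L|+\|v\|_1)$.

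Average this over the translates of $M$ by $\{0,\dots,L-1\}^k$. The left-hand side does not change, and the mean of $L^k|M_L|$ is $|M|$. By \eqref{eq:shift}, the means of $|\partial M_L|$ and of the first part of $\|v\|_1$ are at most $CL^{1-k}\dM$. The mean of the second part is at most $CL^{2-k}|Y'|$. Therefore
\begin{equation}\label{eq:edgelower}
N_M(\la)\ge|M|F(\la)-C\la^{k/2-1}\dM.
\end{equation}

\smallskip
Second step. Let $M^+$ be the union of $M$ and the sets $M+z$ with $a_z\ne0$. Then $|M^+\setminus M|+|\partial M^+|\le C\dM$. Enclose $M^+$ in a lattice cube, and assemble $n^k$ translates of this cube into a cube $B_n$. Let $E_n$ be the complement in $B_n$ of the $n^k$ copies of $M^+$. The direct sum of $T_{E_n}(a)$ and $n^k$ copies of $T_M(a)$ is a principal submatrix of $T_{B_n}(a)$. Hence, by Theorem~\ref{thm:uniform},
\[
n^kN_M(\la)+N_{E_n}(\la)\le N_{B_n}(\la)\le|B_n|F(\la)+O(n^{k-1}).
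\]
Apply \eqref{eq:edgelower} to $E_n$, divide by $n^k$, and let $n\to\infty$. This gives
\[
N_M(\la)\le|M^+|F(\la)+C\la^{k/2-1}|\partial M^+|.
\]
Since $F(\la)\le C\la^{k/2}$, the proof of \eqref{eq:edge} is complete.

\smallskip
Third step. Boundedness of the Hessian implies that $\min(F(t),1-F(t))\ge c\tau(t)^{k/2}$ and that $|\nabla a|\le C\tau(t)^{1/2}$ on $\{a=t\}$. By the isoperimetric inequality on the torus, a regular level set $\{a=t\}$ has area at least $c\tau(t)^{(k-1)/2}$. The coarea formula then gives
\[
F(\la'')-F(\la')\ge c\int_{\la'}^{\la''}\tau(t)^{k/2-1}dt\qquad(\min a\le\la'\le\la''\le\max a).
\]
As $\tau$ is concave and nonnegative, $|F(\la\pm\delta)-F(\la)|\ge c\,\delta\,\tau(\la)^{k/2-1}$ whenever $\delta>0$ and $\la\pm\delta$ lies in the range of $a$. Take $\delta=K\dM/|M|$ with $K$ large. Then \eqref{eq:edge} yields
\[
F(\la-\delta)\le N_M(\la)/|M|\le F(\la+\delta).
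\]
In the remaining cases these inequalities are trivial, because all eigenvalues lie in $(\min a,\max a)$. So they hold for every real $\la$. For $(j-1)/|M|\le u\le j/|M|$, we use the left one at $\la_j$ and the right one as $\la\downarrow\la_j$ to get $F(\la_j-\delta)\le u\le F(\la_j+\delta)$. Hence $|\la_j-Q(u)|\le\delta$.

\smallskip
Fourth step. The function $x\mapsto|M\setminus(M+x)|$ is even and subadditive, and $\dM$ is the sum of its values at the $2k$ unit vectors. If the frequencies of $a$ generate $\bZ^k$, the right-hand side of \eqref{eq:second} for $f=a$ is therefore at least $c\dM$. The left-hand side equals
\[
|M|\sum_j\int_{(j-1)/|M|}^{j/|M|}\bigl(Q(u)^2-\la_j^2\bigr)\,du\le2\|a\|_\infty|M|\,\eps_M(a).
\]
This proves the lower bound.
\end{proof}

\section{Applications to Toeplitz-like matrices}\label{sec:appl}

\subsection*{Smooth symbols}

Proposition~\ref{prop:regular} does not require a band structure. It shows that \eqref{eq:main} holds for every real $a\in C^\infty(\bT^k)$, uniformly for $\la$ in any compact set that contains no critical value of $a$.

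\subsection*{Sums of products}

Let $a^{(p,q)}$ be finitely many $m\times m$ matrix trigonometric polynomials, not necessarily Hermitian, and put
\[
B_M=\sum_p\prod_qT_M(a^{(p,q)}),\qquad f=\sum_p\prod_qa^{(p,q)}.
\]
By \eqref{eq:shift}, the matrix $B_M^*B_M-T_M(f^*f)$ has at most $C\dM$ nonzero columns. Theorem~\ref{thm:count} thus gives, for each fixed $s>0$, the following count of singular values:
\begin{equation}\label{eq:sing}
|\{j\colon s_j(B_M)<s\}|=|M|\int|\{l\colon s_l(f(\tht))<s\}|\,d\mu(\tht)+O(\dM).
\end{equation}
If $m=1$ and $|f|^2$ satisfies the hypothesis of Theorem~\ref{thm:uniform}, the remainder is uniform in $s$.

\subsection*{Periodic graphs}

\begin{example}{\rm
The symbol $a=2k-2\sum\cos\tht_j$ generates the Dirichlet Laplacian of the subset $M$ of $\bZ^k$. Its critical points are nondegenerate, and its frequencies generate the lattice. Hence $\eps_M(a)$ lies between two positive multiples of $\dM/|M|$, with constants depending on $k$ only, however perforated or disconnected $M$ may be.
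}\end{example}

\begin{example}{\rm
Let $k=2$ and $f=1+e^{i\tht_1}+e^{i\tht_2}$. The adjacency matrix of the part of the honeycomb lattice formed by the cells in $M$ has the eigenvalues $\pm s_j(T_M(f))$. The function $|f|^2$ has six critical points. By \eqref{eq:sing}, the eigenvalue counting function is within $C\dM$ of the Szeg\H{o} term, with one absolute constant for all $M$ and all energies. This includes the Dirac point and the van Hove singularities.
}\end{example}

One question remains open. We have not shown that $C(a,\la)$ in Theorem~\ref{thm:count} stays bounded near the finitely many exceptional points for every symbol, although it is finite at those points. The difficulty arises when several sheets of a level set merge along a hypersurface, since the exponent $p>1$ in Proposition~\ref{prop:cubes} is then no longer available with a uniform constant.

\end{document}
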